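# Detecting abrupt changes by chains of wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some wavelet jump detectors keep a large coefficient only when it is linked to a long chain of large neighbours. We ask what linking gains in equispaced regression with $n$ observations and separated jumps of size bounded below. A detector consists of a linear filter, a threshold and a chain length. It must produce a chain of constant sign at a prescribed offset from each jump, and no chain far from the jumps.

For Gaussian errors and a fixed compactly supported Lipschitz wavelet we find the exact critical scale, and linking changes only its constant. For symmetric errors with polynomial tails of index $\alpha>1$ the gain is exponential. Without links, every filter needs a window of order larger than $n^{1/\alpha}$. With links, the smallest window over all filters is $(\log n)^{\beta}$ up to powers of $\log\log n$, where $\beta=\max\{1,\alpha/(2\alpha-2)\}$. A nearly logarithmic window suffices for all independent centred errors with bounded variance.

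## 1 Introduction

A jump in a regression function leaves large wavelet coefficients at fine scales, and most wavelet detectors compare these coefficients with a threshold. The window of observations behind each decision determines how precisely an alarm locates the jump. With Gaussian errors, logarithmically many observations are enough. With heavy tails a single error can produce a coefficient as large as that of a jump, and much longer windows appear to be needed. This paper shows that short windows can be recovered by asking many consecutive coefficients to be large.

Wavelet detection of singularities was developed by Mallat and Hwang (1992), Wang (1995) and Raimondo (1998). Raimondo and Tajvidi (2004) adapted the thresholds to heavy tails. Mikosch and Račkauskas (2010) showed how a single error can dominate a scan of moving sums, and the moving sum theory of Eichinger and Kirch (2018) uses windows that grow as a power of $n$. The latter authors also discard short runs of exceedances. Related rules have long been used in control charts (Page (1955)) and in brain imaging (Friston et al. (1994)).

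Our starting point is the detector of Antoniadis and Gijbels (2002). They use windows of about $(\log n)^{1+\eta}$ observations, link adjacent coefficients that both exceed a threshold, and count the long chains. Their bound on false alarms treats each coefficient separately with a Gaussian tail estimate, so the links play no part in it. We ask what the links can contribute.

For Gaussian errors they contribute a constant factor, which we determine. For symmetric errors of tail index $\alpha>1$, the links of a fixed wavelet can lower the power of $n$ in the window length. When the filter is also free to vary, they reduce the window from $n^{1/\alpha}$ to
$$(\log n)^{\beta},\qquad \beta=\max\Big\{1,\frac{\alpha}{2\alpha-2}\Big\},$$
up to powers of $\log\log n$. The exponent is optimal among detectors that place a chain at a prescribed offset from each jump. The filter that attains it is a Haar wavelet plus a large, fixed, noise-like sequence.

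Robust nonlinear procedures, such as those of Fearnhead and Rigaill (2019) and Li and Yu (2021), already cope with heavy tails, and we do not claim to improve on them. Here the observations are never truncated or ranked. They pass through one linear filter, and only the signed threshold exceedances are recorded.

Our results for a fixed wavelet rest on two known principles. One is the minimum energy formula for high Gaussian minima of Adler, Moldavskaya and Samorodnitsky (2014). The other is the principle of several big jumps, as in Resnick and Roy (2014) and Rhee, Blanchet and Zwart (2019). The main lower bound uses Maurey's sampling argument (Pisier (1981)). The main upper bound uses ideas from compressed sensing, which are credited in the Appendix.

Section 2 defines the detectors. Section 3 treats a fixed wavelet. Section 4 contains the main results, and Section 5 works out an example. The proof of the upper bound is in the Appendix.

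## 2 Filters, chains and reliable detection

We observe
$$Z_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n,$$
with independent errors. Fix $K>0$, $S>0$ and $0<\kappa<1/2$. Let $\mathcal H$ be the class of functions $f=g+\sum_{r=1}^d\Delta_r\mathbf 1_{[t_r,1]}$, with $d\ge0$, such that

**M1:** $g$ is absolutely continuous and $\int_0^1 g'^2\le K$;

**M2:** $|\Delta_r|\ge S$, and the points $0,t_1,\dots,t_d,1$ are more than $\kappa$ apart.

This is the piecewise Sobolev class of order one. Put $\theta_r=\lceil nt_r\rceil$.

We say that the errors *have index $\alpha$* if they have a common even density $p$ such that $p(x)(1+|x|)^{1+\alpha}$ is bounded above and away from zero. Student's law with $\alpha$ degrees of freedom is an example.

A *detector of width $w$* is a triple $(a,L,u)$. The filter $a$ is a real sequence with $\sum a_j=0$ and $a_j=0$ for $|j|>w$. The chain length satisfies $1\le L\le w$, and the threshold satisfies $u\ge0$. The coefficients are
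$$TZ(x)=\sum_j a_jZ_{x+j},\qquad w<x\le n-w .$$
A *chain starts at $x$* if $TZ(x),\dots,TZ(x+L-1)$ are all larger than $u$ or all smaller than $-u$. The case $L=1$ is ordinary thresholding. Antoniadis and Gijbels define links through moduli. A common sign is then automatic for a continuous transform, but on a grid it is an extra requirement, and we will need it.

A sequence of detectors with $w=o(n)$ is *reliable* if, with probability tending to one uniformly over $\mathcal H$,

**R1:** no chain starts at distance more than $2w$ from all the $\theta_r$;

**R2:** a chain starts at each $\theta_r$.

The filter may be shifted, so **R2** allows any prescribed offset. It is the counterpart of Proposition 1(ii) of Antoniadis and Gijbels. Under **R1** and **R2**, cutting the set of starting points at gaps longer than $4w$ gives exactly $d$ groups for large $n$, each within $2w$ of a jump index.

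We collect three facts for later use. First, let $m_x=\sum_{j\ge-x}a_j$ be the response to a unit step, which vanishes for $|x|>w$. Summation by parts and **M1** give
$$\Big|TZ(x)-\sum_r\Delta_rm_{x-\theta_r}-T\epsilon(x)\Big|\le\|m\|_\infty(2Kw/n)^{1/2}. \tag{1}$$

Second, for identically distributed errors let $p_n$ be the probability that $T\epsilon$ has a chain starting at a given point. This event depends on $3w$ consecutive errors. Applying **R1** with $f=0$ to disjoint windows shows that reliability implies
$$np_n/w\to0. \tag{2}$$

Third, for independent symmetric random vectors $V_i$, Lévy's inequalities state that
$$P\{\max_i\|V_i\|>t\}\le 2P\{\|\textstyle\sum_i V_i\|>t\}, \tag{3}$$
and that the same bound holds with any fixed subsum in place of the maximum (Ledoux and Talagrand (1991), Proposition 2.3).

We also use the inequalities of Hoeffding, Bernstein and Bennett and Gaussian concentration, as given in Boucheron, Lugosi and Massart (2013). Positive constants $c,C$ may change from line to line and do not depend on $n$. When studying one window we shift the indices so that the chain starts at $0$.

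## 3 Chains of a fixed wavelet

Let $\psi$ be Lipschitz and compactly supported, with $\int\psi=0$, and fix $\ell\ge0$. At a scale of $b$ observations take
$$a_j=\int_{j/b}^{(j+1)/b}\psi=b^{-1}\psi(j/b)+O(b^{-2}),\qquad L=\lceil\ell b\rceil+1,\qquad w=\lceil Cb\rceil .$$
Then $m_x=\Psi(x/b)$, where $\Psi(x)=\int_0^\infty\psi(y-x)\,dy$. Throughout this section we assume that
$$M=\min_{0\le x\le\ell}\Psi(x)>0 .$$

### 3.1 Gaussian errors

For a probability measure $\mu$ on $[0,\ell]$ put $\psi_\mu=\int\psi(\cdot-x)\,\mu(dx)$, and let
$$\mathcal E=\min_\mu\|\psi_\mu\|_2^2 .$$
The minimum exists by weak compactness. It is positive because $\int_0^\infty\psi_\mu\ge M$.

**Proposition 1** *Let the errors be $N(0,\sigma^2)$, let $b/\log n\to\gamma\in(0,\infty)$, and put*
$$\gamma^*=\frac{2\sigma^2\mathcal E}{S^2M^2}.$$
*If $\gamma>\gamma^*$, some constant threshold makes the detector reliable. If $\gamma<\gamma^*$, no sequence of thresholds does.*

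**Proof of Proposition 1:** We have $\max_{0\le x<L}|T\epsilon(x)|=O_P(\{b^{-1}\log b\}^{1/2})$. By (1), **R2** holds for every constant $u<SM$, and it forces $\limsup u\le SM$.

Let $\mu$ attain $\mathcal E$, and put $\mu_x=\mu([x/b,(x+1)/b))$. The variable $\sum_x\mu_xT\epsilon(x)$ is normal with variance $\sigma^2(\mathcal E+o(1))/b$. A false chain makes its modulus exceed $u-o(1)$. So **R1** fails with probability at most
$$2n\exp\{-(1+o(1))u^2b/(2\sigma^2\mathcal E)\}.$$
If $\gamma>\gamma^*$, this tends to zero for $u$ slightly below $SM$.

Now let $\gamma<\gamma^*$, and choose $u'>SM$ with $u'^2\gamma<2\sigma^2\mathcal E$. Perturbing $\mu$ towards a point mass shows that $\langle\psi_\mu,\psi(\cdot-x)\rangle\ge\mathcal E$ on $[0,\ell]$. The vector $e_i=u'\psi_\mu(i/b)/\mathcal E$ therefore satisfies
$$\min_{0\le x<L}Te(x)\ge u'-o(1),\qquad \|e\|_2^2=(1+o(1))u'^2b/\mathcal E .$$
The set $G=\{y:\max_{0\le x<L}|Ty(x)|<(u'-SM)/2\}$ is symmetric, and $P\{\epsilon\in G\}\to1$. If **R2** holds, every vector in $e+G$ produces a chain for large $n$. A change of measure and Jensen's inequality give
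$$p_n\ge e^{-\|e\|_2^2/(2\sigma^2)}P\{\epsilon\in G\}\ge n^{-1+c},$$
which contradicts (2). $\square$

Linking can lower $\gamma^*$, as Section 5 shows. However, the wavelet $\psi_\mu$ without links uses the same observations, has squared norm $\mathcal E$, and has step response at least $M$. In Gaussian noise, a suitable average of the coefficients thus does at least as well as the chain.

### 3.2 Errors with polynomial tails

Let $\nu$ be the least number of terms in a combination $\sum_rc_r\psi(y_r-x)$ that is positive for all $x\in[0,\ell]$. It counts the outliers needed to forge a chain. It is finite because $\Psi$ is a uniform limit of Riemann sums on $[0,\ell]$.

**Proposition 2** *Let the errors have index $\alpha>1$, and let $b\to\infty$ with $b=o(n)$. If some thresholds make the detector reliable, then*
$$b^{\nu(\alpha-1)+1}/n\to\infty. \tag{4}$$
*Conversely, (4) makes the detector with $u=SM/2$ reliable, provided that for large $b$ no combination of fewer than $\nu$ shifts of $a$ is positive at $L$ consecutive points.*

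**Proof of Proposition 2:** Call an error big if its modulus exceeds $\delta b$. The other errors contribute to $T\epsilon(x)$ a sum of centred terms bounded by $C\delta$, with total variance $V\le Cb^{-c}$. By Bennett's inequality its modulus exceeds $t$ with probability at most $2\{eV/(C\delta t)\}^{t/(C\delta)}$. For given $t$ and $R$, this is $O(b^{-R})$ when $\delta$ is small. The same bound holds for any subset of the errors.

A given window contains a big error with probability $O(b^{1-\alpha})$. Hence $\max_{0\le x<L}|T\epsilon(x)|\to0$ in probability. As before, **R2** holds for $u=SM/2$ and forces $\limsup u\le SM$.

Assume (4). The probability that some window contains $\nu$ big errors is $O((n/b)b^{\nu(1-\alpha)})=o(1)$. Since $b\ge n^c$, the other errors contribute less than $u/2$ to every coefficient, with probability tending to one. By the proviso, fewer than $\nu$ big errors cannot contribute with one strict sign at $L$ consecutive points. This proves **R1**.

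For necessity, scale a minimal combination so that it exceeds $SM+3$ on $[0,\ell]$. Its $y_r$ are distinct and its $c_r$ are nonzero. For small $\delta$, fix indices $i_r$ with $|i_r/b-y_r|<\delta$. Consider the event that

- $|\epsilon_{i_r}/b-c_r|<\delta$ for each $r$;
- the other errors in the window are not big, and contribute at most $1$ in modulus to each of the $L$ coefficients.

This event produces a chain and has probability at least $cb^{-\alpha\nu}$. There are at least $cb^\nu$ choices of indices, and they give disjoint events. So $p_n\ge cb^{-\nu(\alpha-1)}$, and (2) gives (4). $\square$

## 4 The smallest window

Proposition 2 shows that a fixed wavelet needs a polynomial window. We now allow arbitrary filters, and begin with what none of them can do.

**Theorem 1** *Let the errors have index $\alpha>1$. Every reliable sequence of detectors has the following properties.*

*(i) If $L=1$, then $w/n^{1/\alpha}\to\infty$.*

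*(ii) For large $n$, $w\ge c\log n$ and $L\log w\ge c\log n$.*

*(iii) If $\alpha<2$, then $w\ge\{\log n/(\log\log n)^2\}^{\alpha/(2\alpha-2)}$ for large $n$.*

**Proof of Theorem 1:** Apply **R2** to $f=S\mathbf 1_{[1/2,1]}$, and restrict all coefficients to $0\le x<L$. By symmetry of the errors, both $Sm+T\epsilon$ and $Sm-T\epsilon$ are chains with probability tending to one. If their signs differ, their half difference $T\epsilon$ is a chain, which has probability $p_n\to0$. So their signs agree. After replacing $a$ by $-a$ if necessary, we obtain
$$Sm_x>u\ \text{ for }0\le x<L,\qquad P\{|T\epsilon(x)|\le Sm_x\text{ for }0\le x<L\}\to1. \tag{5}$$

If $L=1$, then (5) gives $u<S(w+1)\|a\|_\infty$. Apply (3) to the vector of all coefficients under $f=0$, with the maximum norm. By **R1**,
$$P\Big\{\|a\|_\infty\max_{2w<i\le n-2w}|\epsilon_i|>u\Big\}\to0.$$
Hence $nP\{|\epsilon_1|>S(w+1)\}\to0$, which is (i).

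For any $L$, the ratio $p(x)/p(x-S)$ is bounded below. So **R2** implies $p_n\ge e^{-Cw}$, and (2) gives $w\ge c\log n$.

For the remaining claims, define vectors in $\mathbb R^L$, with the maximum norm, by
$$c_i=\big(a_{i-x}/(Sm_x)\big)_{0\le x<L},\qquad -w\le i<2w .$$
Then $S\sum_{i\ge0}c_i=(1,\dots,1)$. By (5) and (3), $P\{\max_i\|c_i\||\epsilon_i|>1\}\to0$. Independence and the lower bound on the tails give $\sum_i\|c_i\|^\alpha\to0$. By Hölder's inequality,
$$1/S\le\Sigma:=\sum_{i\ge0}\|c_i\|=o(w^{1-1/\alpha}). \tag{6}$$

*A sparse imitation of the step causes false chains.* Suppose that $z$ has at most $R$ nonzero entries, all in $[0,2w)$, and that
$$0\le z_i\le Sw^5,\qquad \text{every coordinate of }\textstyle\sum_i z_ic_i\text{ is at least }1/2. \tag{7}$$
Put $H=2\Sigma+4$, which is at most $w$ for large $n$. With probability at least $w^{-CR}$, we have $\epsilon_i\in[Hz_i,Hz_i+1]$ throughout the support of $z$. Independently, by (5) and Lévy's inequality, the sum of $\epsilon_ic_i$ over the other indices has norm at most $1$ with probability at least $1/2$. On these events every coordinate of $\sum_i\epsilon_ic_i$ is at least $H/2-\Sigma-1=1$. Thus $T\epsilon(x)\ge Sm_x>u$ for $0\le x<L$. It follows that $p_n\ge w^{-CR}/2$, and (2) yields
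$$R\log w\ge c\log n. \tag{8}$$

*Sparse imitations exist.* The vector $(1,\dots,1)$ is the average of the vectors $2wSc_i$, $0\le i<2w$. Carathéodory's theorem gives (7) with $R=L+1$. With (8), this completes (ii).

For (iii), draw $R=\lceil8S^2\Sigma^2\log(2w)\rceil$ independent indices from $[0,2w)$ with probabilities $\|c_i\|/\Sigma$. For each draw $i$, add $S\Sigma/(R\|c_i\|)$ to $z_i$. Each coordinate of $\sum_i z_ic_i$ is then an average of $R$ independent variables with mean $1$ and modulus at most $S\Sigma$. By Hoeffding's inequality, some coordinate falls below $1/2$ with probability at most $L/(2w)\le1/2$. Since $R\le w^3$, some draw has $\|c_i\|<\Sigma w^{-5}$ with probability at most $2/w$. So one outcome satisfies (7).

Now (6) and (8) give $w^{2-2/\alpha}(\log w)^2/\log n\to\infty$, which implies (iii). $\square$

We next describe a detector that attains these bounds up to powers of $\log\log n$. Let $1<\alpha\le2$ and $\beta=\alpha/(2\alpha-2)$, and put
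$$q=\big\lceil\{\log n\,(\log\log n)^{19}\}^{\beta}\big\rceil,\qquad \lambda=\log(8q+1),\qquad A=\lambda^2(\log n)^{1/2}.$$
Let $\xi=(\xi_j)_{|j|\le4q}$ be the deterministic sequence provided by Lemma 1 of the Appendix, extended by zero. Independent standard normal entries qualify with probability tending to one. Set
$$a_j=h_j+A\xi_j,\qquad L=q,\qquad u=q/\lambda,\qquad w=4q. \tag{9}$$
Here $h_j=1-\bar a$ for $0\le j<2q$, $h_j=-1-\bar a$ for $-2q\le j<0$, and $h_j=0$ otherwise. The constant $\bar a=A\sum_j\xi_j/(4q)$ makes $\sum a_j=0$.

**Theorem 2** *Let $1<\alpha\le2$. Suppose that the errors are independent and centred, and that for some $\sigma$*
$$P\{|\epsilon_i|>x\}\le(\sigma/x)^\alpha\qquad\text{for all }i\text{ and all }x>0 .$$
*Then the detector (9) is reliable. It depends only on $n$ and $\alpha$. In particular, width $O(\log n\,(\log\log n)^{19})$ suffices for all independent centred errors with uniformly bounded variance.*

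**Remarks**

1. Errors of index $\alpha>1$ satisfy the assumption of Theorem 2 with exponent $\min(\alpha,2)$. Their smallest reliable width is therefore $(\log n)^{\beta}$ up to powers of $\log\log n$, with $\beta=\max\{1,\alpha/(2\alpha-2)\}$. The widths $(\log n)^{1+\eta}$ of Antoniadis and Gijbels are attainable for every $\eta>0$ exactly when $\alpha\ge2$. By Theorem 1(ii), such widths also require chains of nearly logarithmic length.

2. The sequence $\xi$ barely responds to a step, because its partial sums are small. A sparse group of outliers makes it respond with both signs, in proportion to the size of the outliers, and this breaks the chain. The effect resembles the self-normalization of Student's statistic (Efron (1969)).

3. The powers of $\log\log n$ in the two theorems do not match, and we have not tried to optimize them. The detector (9) is an asymptotic construction and is not meant for moderate samples. The proof of Theorem 1 uses the prescribed offset in **R2**. We do not prove it for the weaker requirement of a chain somewhere near each jump.

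## 5 An illustrative example

Antoniadis and Gijbels used a wavelet based on the cubic B-spline in their simulations. Let $\Theta$ be the centred cubic B-spline with support $[-2,2]$, and take $\psi(y)=-\Theta'(y+\ell/2)$ with $0\le\ell<4$. Then $\Psi(x)=\Theta(\ell/2-x)$ and $M=\Theta(\ell/2)$. We have
$$\Theta(0)=\tfrac23,\qquad\Theta(\tfrac12)=\tfrac{23}{48},\qquad\int\Theta'^2=\tfrac23,\qquad\int\Theta'(y)\Theta'(y-1)\,dy=-\tfrac18 .$$

Consider Gaussian errors first. Without links, $\mathcal E/M^2=3/2$. For $\ell=1$, equal masses at $0$ and $1$ give $\mathcal E\le13/48$, so $\mathcal E/M^2\le624/529$. Linking lowers the critical scale by at least 21 percent.

For heavy tails, note that $\Theta'$ has two lobes of length $2$. Thus $\nu=1$ exactly when $\ell<2$. For $2<\ell<\ell'<4$, the function $\Theta'(x-\ell')-\Theta'(x)$ is positive on $(0,\ell')$, so $\nu=2$. The sampled filter has at most $2b+2$ consecutive entries of one strict sign, so the proviso of Proposition 2 holds. Table 1 lists the resulting widths.

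| Detector | Index $\alpha>1$ | $\alpha=3$ | $\alpha=3/2$ |
|---|---|---|---|
| Best filter, no links | $n^{1/\alpha}$ | $n^{1/3}$ | $n^{2/3}$ |
| Spline wavelet, $2<\ell<4$ | $n^{1/(2\alpha-1)}$ | $n^{1/5}$ | $n^{1/2}$ |
| Best filter, with links | $(\log n)^\beta$ | $\log n$ | $(\log n)^{3/2}$ |

Table 1. Critical widths for reliable detection. The last row is up to powers of $\log\log n$.

## 6 Appendix: Proof of Theorem 2

Put $N=8q+1$, so that $\lambda=\log N$, and write $Uy(x)=\sum_i\xi_{i-x}y_i$. An index $i$ is *seen from $x$* if $|i-x|\le4q$. Intervals are intervals of integers, and $\operatorname{ave}_J$ denotes the average over $x\in J$. The constants in the two lemmas are absolute.

We need an $\ell_1$ lower bound for the convolution of $\xi$ with a sparse vector, valid on every interval. Related results are the $\ell_2$ bound of Krahmer, Mendelson and Rauhut (2014) and the bounds under random subsampling of Mendelson, Rauhut and Ward (2018) and Dirksen, Jung and Rauhut (2020). We give a direct proof. It splits the spectrum by level sets of Maurey approximations, in the manner of Bourgain (2014) and Haviv and Regev (2017).

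**Lemma 1** *Let $\xi_j$, $|j|\le4q$, be independent standard normal variables. With probability tending to one as $q\to\infty$:*

*(a) $|\sum_{j\in I}\xi_je^{\mathrm ij\omega}|\le C(\lambda|I|)^{1/2}$ for every interval $I$ and every real $\omega$;*

*(b) $\operatorname{ave}_J|Uz|\ge c\lambda^{-1/2}\|z\|_2$ for every interval $J\subset[0,q)$ and every $z$ with at most $|J|\lambda^{-10}$ nonzero entries, all seen from every point of $J$.*

**Proof:** Part (a) follows from the Gaussian tail bound and a union bound over intervals and a grid of $CN$ frequencies. Bernstein's inequality for trigonometric polynomials extends it to all $\omega$.

In (b) we may read indices modulo $N$, and we use this cyclic version of $U$ in the rest of the proof. Let $\hat y(\omega)=\sum_jy_je^{-\mathrm ij\omega}$ at the $N$ Fourier frequencies, and let $\Pi_O$ be the projection onto a symmetric set $O$ of frequencies. Fix $J$ with $k=\lfloor|J|\lambda^{-10}\rfloor\ge1$, and consider the seminorm $\Phi(y)=\operatorname{ave}_J|Uy|$. We use three facts.

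- Each $Uy(x)$ is $N(0,\|y\|_2^2)$.
- For any fixed function $v$, the map $\xi\mapsto\operatorname{ave}_J|v+Uy|$ is Lipschitz with constant $\|\hat y\|_\infty|J|^{-1/2}$.
- If $\hat y$ and $\hat y'$ have disjoint supports, then $Uy$ and $Uy'$ are independent.

*Approximation.* Let $\|z\|_2=1$, so that $\|z\|_1\le\sqrt k$. Let $t_0$ be the largest integer with $2^{t_0}\le1/N$, and $t_1$ the smallest with $2^{t_1}\ge\sqrt k$. Then $t_1-t_0\le C\lambda$.

The vector $z$ is the mean of a random vector equal to $0$ or to $\pm\sqrt k$ times a coordinate vector. For $t_0\le t<t_1$, Hoeffding's inequality shows that some average $z^t$ of $\lceil Ck\lambda4^{-t}\rceil$ such vectors satisfies
$$\|\hat z-\hat z^t\|_\infty\le2^t.$$
This also holds for $z^{t_1}=0$. As $z$ varies, the tuple $(z^t,\dots,z^{t_1})$ takes at most $e^{H_t}$ values, where $H_t=Ck\lambda^24^{-t}\ge\lambda^2$.

*Splitting the spectrum.* For $t_0<t\le t_1$ let $O_t=\bigcup_{t\le s<t_1}\{|\hat z^s|\ge\lambda^22^s\}$, and let $O_{t_0}$ contain all frequencies. For $t_0\le t<t_1$ define
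$$p_t=\Pi_{O_t\setminus O_{t+1}}z^t,\qquad d_t=\Pi_{O_{t+1}}(z^t-z^{t+1}),\qquad P_t=\sum_{t\le s<t_1}p_s ,$$
and put $P_{t_1}=0$. These vectors are determined by $(z^t,\dots,z^{t_1})$. Since $p_t+d_t=\Pi_{O_t}z^t-\Pi_{O_{t+1}}z^{t+1}$, we have
$$z^{t_0}=P_{t_0}+\sum_td_t.$$
Outside $O_{t+1}$ we have $|\hat z^{t+1}|<\lambda^22^{t+1}$, and on $O_{t+1}$ we have $|\hat z|\ge\lambda^22^t$. Therefore
$$\|\hat p_t\|_\infty\le3\lambda^22^t,\qquad\|\hat d_t\|_\infty\le3\cdot2^t,\qquad\|d_t\|_2\le3\lambda^{-2}.$$

*Concentration.* For a fixed tuple, $Up_t$ is independent of $UP_{t+1}$. Moreover $E|v+sG|\ge\max(|v|,s/2)$ for standard normal $G$ and $s\ge0$. Put $\delta=C\lambda^3(k/|J|)^{1/2}\le C\lambda^{-2}$ with $C$ large. By Gaussian concentration, conditionally on $UP_{t+1}$ in the first case, each of the bounds
$$\Phi(P_t)\ge\max\{\Phi(P_{t+1}),\tfrac12\|p_t\|_2\}-\delta,\qquad\Phi(d_t)\le\|d_t\|_2+\delta \tag{10}$$
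fails with probability at most $e^{-2H_t}$. So (10) holds for all tuples, all $t$ and all $J$, except with probability $O(\lambda N^2e^{-\lambda^2})$.

*Conclusion.* We have $\|z-z^{t_0}\|_2\le1/N$ and $\sum_t\|d_t\|_2\le C/\lambda$, so $\|P_{t_0}\|_2\ge1/2$. The $p_t$ are orthogonal, so one of them has norm at least $c\lambda^{-1/2}$. Iterating the first bound in (10) downwards from that index gives $\Phi(P_{t_0})\ge c\lambda^{-1/2}-C/\lambda$. The second bound gives $\sum_t\Phi(d_t)\le C/\lambda$. Finally, (a) implies $\|\xi\|_2\le C(N\lambda)^{1/2}$, so $\Phi(z-z^{t_0})\le C(\lambda/N)^{1/2}$. The triangle inequality proves (b). $\square$

From now on $\xi$ is fixed and satisfies (a) and (b). The next lemma is deterministic. Its main difficulty is that very large outliers may enter or leave the support of the filter as it moves along a chain.

**Lemma 2** *Let $q$ be large. Let $z$ have at most $q\lambda^{-16}$ nonzero entries, and let $z^\circ$ be its restriction to $[-3q,4q]$. Then, for every square summable $v$,*
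$$\min_{0\le x<q}U(z+v)(x)\le-\lambda^{-1}\|z^\circ\|_2+\lambda^4\|v\|_2 .$$

**Proof:** Fix $s>\|v\|_2$. Let $\rho_-(x)$ and $\rho_+(x)$ be the norms of $z$ on $[x-4q,-3q)$ and on $(4q,x+4q]$. The part of $z$ seen from $x$ has norm $\rho(x)$, where
$$\rho(x)^2=\rho_-(x)^2+\|z^\circ\|_2^2+\rho_+(x)^2.$$
Since $\rho_-$ is nonincreasing and $\rho_+$ is nondecreasing, the set where $\rho_+\ge\rho_-$ is an interval $[x_0,q)$. We assume that it has at least $q/2$ points. Otherwise the same argument applies to its complement, read from right to left.

*Choosing an interval.* For $x\ge x_0$, let $F(x)$ be $s^2+\rho(x_0)^2$ plus the sum of $z_i^2$ over the indices that enter or leave the seen set between $x_0$ and $x$. Then $F$ is nondecreasing, and $F(x)=s^2+\rho(x)^2+2\{\rho_-(x_0)^2-\rho_-(x)^2\}$. Since $\rho_-(x_0)\le\rho(x)$,
$$s^2+\rho(x)^2\le F(x)\le s^2+3\rho(x)^2. \tag{11}$$
For $l\ge0$ put $F_l=s^2(1+\lambda^{-4})^l$, and let
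$$J_l=\{x\in[x_0,q):F_l\le F(x)<F_{l+1}\},\qquad G_l=\{i:N^{-4}F_l\le z_i^2\le2F_l\}.$$
The $J_l$ are intervals that partition $[x_0,q)$. Call $l$ *low* if $F_l\le N^4s^2$. There are at most $C\lambda^5$ low values, and each index belongs to at most $C\lambda^5$ of the sets $G_l$.

The intervals with $|J_l|<\lambda^{10}|G_l|$ therefore have total length at most $Cq/\lambda$. The same holds for the intervals with $l$ low and $|J_l|<q\lambda^{-6}$. So some nonempty $J=J_l$ satisfies
$$|J|\ge\lambda^{10}|G_l|,\qquad\text{and}\qquad|J|\ge q\lambda^{-6}\ \text{ if }l\text{ is low}.$$

*Estimates on $J$.* Split the entries of $z$ that are seen from some point of $J$ into three vectors:

- $z'$ contains those seen from all of $J$ whose index is in $G_l$;
- $z''$ contains the others seen from all of $J$;
- $z'''$ contains those seen from only part of $J$.

By (11) and the definitions, $\|z''\|_2^2\le N^{-3}F_l$ and $\|z'''\|_2^2\le\lambda^{-4}F_l$. Part (b), and part (a) with $\omega=0$, give
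$$\operatorname{ave}_J|Uz'|\ge c\lambda^{-1/2}\|z'\|_2,\qquad|\operatorname{ave}_JUz'|\le C(\lambda/|J|)^{1/2}\|z'\|_1\le C\lambda^{-9/2}\|z'\|_2 .$$

On $J$, the entries of $z'''$ meet only the first $|J|$ or the last $|J|$ entries of $\xi$. By (a), convolution with either piece has $\ell_2$ operator norm at most $C(\lambda|J|)^{1/2}$. Hence
$$\operatorname{ave}_J|Uz'''|\le C\lambda^{-3/2}F_l^{1/2}.$$
Part (a) also gives $\operatorname{ave}_J|Uy|\le C(N\lambda/|J|)^{1/2}\|y\|_2$ for every $y$. Apply this to $z''$ and to $v$. For $v$, use $|J|\ge q\lambda^{-6}$ if $l$ is low, and $s<N^{-2}F_l^{1/2}$ otherwise. Altogether,
$$\operatorname{ave}_J|U(z''+z'''+v)|\le C\lambda^{-3/2}F_l^{1/2}+C\lambda^{7/2}s .$$

*Conclusion.* Every real function $Y$ on $J$ with average $\bar Y$ satisfies
$$\min_JY\le\bar Y-\tfrac12\operatorname{ave}_J|Y-\bar Y|\le\tfrac32|\bar Y|-\tfrac12\operatorname{ave}_J|Y|.$$
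Taking $Y=U(z+v)$ gives
$$\min_JU(z+v)\le-c\lambda^{-1/2}\|z'\|_2+C\lambda^{-3/2}F_l^{1/2}+C\lambda^{7/2}s .$$
For any $x\in J$ we have $\|z'\|_2\ge\rho(x)-2\lambda^{-2}F_l^{1/2}$ and, by (11), $F_l^{1/2}\le s+2\rho(x)$. For large $q$ the right side is therefore at most $-\rho(x)/\lambda+\lambda^4s$. Since $\rho(x)\ge\|z^\circ\|_2$, letting $s$ decrease to $\|v\|_2$ proves the lemma. $\square$

**Proof of Theorem 2:** Write $k=\log n$. Since $\lambda\sim\beta\log\log n$ and $1-1/\alpha\le1/2$, for large $n$ we have
$$k^{1/2}q^{1/\alpha}\le q\lambda^{-9},\qquad(k/q)^{1-1/\alpha}\le\lambda^{-9},\qquad k/q\le\lambda^{-18}. \tag{12}$$

*The signal.* By Lemma 1(a), all partial sums of $A\xi$ are $O(A(q\lambda)^{1/2})=o(q)$. Hence $|h_j|\le2$ and $\|m\|_\infty\le3q$, and
$$m_x=2q-x+o(q)\ge q/2\qquad\text{for }0\le x<q.$$
Also $\|a\|_\infty\le C\lambda^{5/2}k^{1/2}$. The right side of (1) is $o(q/\lambda)$.

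*Truncation.* Let $\sigma\le B\le\sigma q^2$, and put $\pi=(\sigma/B)^\alpha$ and $v_i=\epsilon_i\mathbf 1\{|\epsilon_i|\le B\}$. Integrating the tail bound and using $E\epsilon_i=0$ gives
$$P\{v_i\ne\epsilon_i\}\le\pi,\qquad|Ev_i|\le CB\pi,\qquad Ev_i^2\le C\lambda B^2\pi. \tag{13}$$

*Proof of R2.* Take $B=\sigma\lambda q^{1/\alpha}$, so that $\pi=\lambda^{-\alpha}/q$. With probability $1-O(\lambda^{-\alpha})$, none of the $9q$ errors entering a given chain is truncated. By (13) and Bernstein's inequality, each $|Tv(x)|$ exceeds $C\lambda B\|a\|_\infty$ with probability at most $q^{-2}$. So, with probability tending to one,
$$\max_{0\le x<q}|T\epsilon(x)|\le C\lambda^{9/2}k^{1/2}q^{1/\alpha}=o(q),$$
by (12). There are at most $1/\kappa$ jumps. Each contributes at least $Sq/2$, with one sign, to all $q$ coefficients of its chain. Since $u=o(q)$, **R2** follows.

*Proof of R1.* Take $B=\sigma(q/k)^{1/\alpha}$, so that $\pi=k/q$ and $Bk\le\sigma q\lambda^{-9}$. Put $z=\epsilon-v$. By (13), Bernstein's inequality and a union bound, the following hold with probability $1-O(1/n)$:

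- every window of $9q$ indices contains at most $Ck$ nonzero entries of $z$;
- on every such window, $\|v\|_2\le CB(k\lambda)^{1/2}$;
- $|\sum_jh_jv_{x+j}|\le CBk\lambda^{1/2}$ for every $x$.

Work on this event. Shift any possible starting point to $0$, and restrict $z$ and $v$ to its window $[-4q,5q)$. By (12), $Ck\le q\lambda^{-16}$, so Lemma 2 applies. For $0\le x<q$, the filter $h$ meets only indices in $[-3q,4q]$. At the point $x$ given by Lemma 2,
$$T\epsilon(x)\le CBk\lambda^{1/2}+2\|z^\circ\|_1-A\lambda^{-1}\|z^\circ\|_2+A\lambda^4\|v\|_2 .$$
The two middle terms have a nonpositive sum for large $n$, because $\|z^\circ\|_1\le(Ck)^{1/2}\|z^\circ\|_2$ and $A/\lambda=\lambda k^{1/2}$. Therefore
$$T\epsilon(x)\le C\lambda^{13/2}Bk\le Cq\lambda^{-5/2}=o(u).$$
By (1), no positive chain starts more than $2w$ from all the jumps. The same argument applied to $-\epsilon$ excludes negative chains. All bounds are uniform over $\mathcal H$. $\square$
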